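# Sharp Asymptotics of the Worst-Case Stabilizing Horizon for Linear Quadratic Predictive Control with Learned Terminal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Approximate value iteration can provide a terminal cost for model predictive control (MPC) whose Bellman residual is at most a fraction $c<1$ of the state cost. Known results then guarantee stability for horizons of about $\gamma\ln\gamma$, where $\gamma$ bounds the ratio of the optimal cost to the state cost. We determine how far this can be improved for linear systems of arbitrary dimension with positive definite quadratic stage costs and quadratic terminal costs. For fixed $c\in(0,1)$ and $\gamma\to\infty$, the worst-case stabilizing horizon is
$$\frac{\arcsin c}{2\pi}\,\gamma\ln\gamma+O(\gamma\ln\ln\gamma).$$
Thus no fixed positive accuracy removes the order $\gamma\ln\gamma$, but the leading constant can be reduced by a factor greater than four. The lower bound uses systems with three inputs and a state dimension that grows with $\gamma$. We also find the constant for asymmetric residual bounds. It vanishes if the residual has only one sign, so approximation errors and the stopping tolerance play different roles.

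*Keywords:* model predictive control; approximate value iteration; stabilizing horizon; lower bounds.

## 1. INTRODUCTION

A predictive controller repeatedly solves a finite-horizon optimal control problem and applies the first input. The horizon largely determines the online effort, so one would like to know how short it can be without losing stability.

A suitable control Lyapunov function as terminal cost makes every horizon stabilizing (Mayne et al., 2000). Otherwise, sufficient horizons are usually expressed through a constant $\gamma$ that bounds the optimal cost relative to the stage cost. Without terminal cost, a linear programming analysis gives horizons of about $\gamma\ln\gamma$ (Grüne, 2009; Grüne et al., 2010).

Value iteration is one way to compute a terminal cost. The stability of its greedy controller has been studied under approximation errors (Heydari, 2016) and under stopping criteria (Granzotto et al., 2026). Building on Köhler and Allgöwer (2021), Moreno-Mora et al. (2022) use the final iterate in MPC. They require the relative approximation error $c_e$ and the relative stopping tolerance $c_\delta$ to satisfy $c:=c_e+c_\delta<1$. Their horizon is at least $(\gamma-1)\ln\gamma$, and they leave the reduction of its conservatism to future work.

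The sharpest general result known to us is Theorem 7 of Köhler et al. (2023). If the residual and cost bounds hold globally, it applies with their parameter $\epsilon_{\mathrm f}=c/(1-c)$ and gives stability for
$$N>1+\frac{\ln(c\gamma)}{\ln\gamma-\ln(\gamma-1)}.\tag{1}$$
For fixed $c$, this is again asymptotic to $\gamma\ln\gamma$. Its tightness refers to a linear program for the decrease of the value function, which does not tell us whether a linear system can actually be unstable. For linear systems, Bitmead et al. (1985) give conditions and counterexamples concerning the stability of Riccati iterates, and Quan et al. (2004) derive model-dependent sufficient horizons. We are not aware of matching bounds in terms of $\gamma$ and $c$.

This work provides such bounds for linear quadratic problems of arbitrary dimension. For fixed $c\in(0,1)$ and $\gamma\to\infty$, the coefficient of $\gamma\ln\gamma$ is exactly $\arcsin(c)/(2\pi)$. In particular, the order in Moreno-Mora et al. (2022) is optimal even without nonlinearities or constraints. In our examples, horizon one is stabilizing while a horizon of order $\gamma\ln\gamma$ is not.

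The mechanism is as follows. The controller solves an infinite-horizon problem whose state weight jumps at the end of the horizon. An indefinite jump can amplify slow signals by a power $\gamma^\kappa$, and the effect on the first input is damped by about $e^{-N/\gamma}$. To compute $\kappa$, we use classical tools for Toeplitz operators: sectorial symbols, Wiener–Hopf factorization (Böttcher and Silbermann, 2006), and the weighted-norm argument of Helson and Szegő (1960).

Section 2 states the problem and derives a formula for the feedback. Section 3 proves both bounds. Section 4 compares them with the nonlinear case, and Section 5 concludes.

*Notation.* The symbol $^*$ denotes the conjugate transpose or adjoint, and $\|x\|_P^2=x^*Px$. A matrix is Schur if its spectral radius is less than one. Integrals are means over the unit circle $z=e^{\mathrm i\omega}$, and $\langle a,b\rangle=\int a^*b$. A square-summable sequence $(a_j)_{j\ge0}$ is identified with $a(z)=\sum_j a_jz^j$ in the Hardy space $\mathcal H^2$. The projection $\Pi$ deletes negative powers of $z$, and $T_\Sigma a=\Pi(\Sigma a)$ is the Toeplitz operator with symbol $\Sigma$. The constants in $\lesssim$ and $O(\cdot)$, and the meaning of "large $\gamma$", depend only on the residual bounds $c_\pm$ introduced below.

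## 2. PROBLEM SETUP AND PRELIMINARIES

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad l(x,u)=\|x\|_Q^2+\|u\|_R^2,$$
with real matrices and $Q,R\succ0$. For $X\succeq0$, the Riccati map $\mathcal R$ is defined by
$$\|x\|^2_{\mathcal R(X)}=\min_u\ l(x,u)+\|Ax+Bu\|_X^2 .$$

### 2.1 Approximate Value Iteration

As in Moreno-Mora et al. (2022), the iterates satisfy
$$\hat V^{j+1}(x)=\min_u\big[l(x,u)+\hat V^j(Ax+Bu)\big]+e^j(x),\qquad |e^j(x)|\le c_e\,l(x,0).\tag{2}$$
An iterate $\hat V^i$ is accepted if
$$|\hat V^{i+1}(x)-\hat V^i(x)|\le c_\delta\,l(x,0).\tag{3}$$
Let $\hat V^i(x)=\|x\|_{P_0}^2$ with $P_0\succeq0$, and call $E:=\mathcal R(P_0)-P_0$ its Bellman residual. Then $x^\top Ex=\hat V^{i+1}(x)-\hat V^i(x)-e^i(x)$. Hence $c_e+c_\delta<1$ implies the next assumption with $c_+=c_-=c_e+c_\delta$.

*Assumption 1.* For some $c_+,c_-\in[0,1)$, it holds that $-c_-Q\preceq E\preceq c_+Q$.

### 2.2 VI-based Predictive Control

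The controller with horizon $N\ge1$ solves
$$V_N(x)=\min_{u_0,\dots,u_{N-1}}\ \sum_{t=0}^{N-1}l(x_t,u_t)+\hat V^i(x_N)\tag{4}$$
subject to the dynamics and $x_0=x$. Thus $V_N(x)=\|x\|^2_{P_N}$ with $P_N=\mathcal R^N(P_0)$, and the applied input is a linear function $u_0=K_Nx$.

*Assumption 2.* For some $\gamma>1$, it holds that $P_N\preceq\gamma Q$ for all $N\ge0$.

*Definition 1.* A horizon $N$ is stabilizing if $A+BK_N$ is Schur. The worst-case stabilizing horizon $N^\star(\gamma,c_+,c_-)$ is the least positive integer such that every $N\ge N^\star$ is stabilizing for all $(A,B,Q,R,P_0)$, of any dimensions, that satisfy Assumptions 1 and 2.

### 2.3 The Feedback in Operator Form

The matrix $P_0$ solves the algebraic Riccati equation with state weight $Q-E$. This is the fake Riccati equation of Bitmead et al. (1985) and Poubelle et al. (1988). Under Assumption 1 we have $Q-E\succ0$. Therefore $A+BK_1$ is Schur, and $P_0$ gives the optimal infinite-horizon cost for this weight.

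In particular, $(A,B)$ is stabilizable, and $P_N$ converges to the stabilizing solution $P$ of $\mathcal R(P)=P$. Assumption 2 implies $P\preceq\gamma Q$. Let $K$ be the gain associated with $P$, and set
$$\bar R=R+B^\top PB,\quad F=A+BK,\quad G=B\bar R^{-1/2},\quad v=\bar R^{1/2}(u-Kx).$$
The successor state is $Fx+Gv$. Completing the square gives, also for complex vectors,
$$l(x,u)+\|Fx+Gv\|_P^2=\|x\|_P^2+\|v\|^2.\tag{5}$$

Fix a factorization $E=C^\top DC$ with $C^\top C\preceq Q$ and $-c_-I\preceq D\preceq c_+I$. The choice $C=Q^{1/2}$ is always possible. By (5),
$$Fx+Gv=\zeta x\quad\Longrightarrow\quad\|Cx\|^2\le\|x\|_Q^2\le(1-|\zeta|^2)\|x\|_P^2+\|v\|^2.\tag{6}$$
Define $h_k=CF^{k-1}G$ and
$$H(z)=\sum_{k\ge1}h_kz^k,\qquad \Theta(z)=\sum_{j\ge0}h_{N+j}z^j .$$
Taking $|\zeta|=1$ in (6) shows that $\|H(z)\|\le1$ on the unit circle. Since $\|D\|<1$, we may define
$$M(S):=D(I-SD)^{-1}$$
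for every operator $S$ on $\mathcal H^2$ with $\|S\|\le1$.

*Lemma 1.* Let Assumption 1 hold. In the coordinate $v$, the first optimal input of (4) is
$$v_0=\int\Theta^*\,M(S)a,\qquad a_j=CF^{N+j}x,\tag{7}$$
where
$$S=T_{HH^*}-\Pi\Theta(I-\Pi)\Theta^*,\qquad\|S\|\le1 .\tag{8}$$
Moreover, $P_N\preceq P+W$ for all $N\ge0$, where $W=\sum_{j\ge0}(F^j)^\top C^\top CF^j$.

**Proof.** By the fake Riccati equation, (4) is equivalent to minimizing
$$\sum_{t\ge0}l(x_t,u_t)-\sum_{t\ge N}x_t^\top Ex_t$$
over square-summable $v$. Put $y_j=Cx_{N+j}$. Then $y=a+\mathcal Tv$, where $\mathcal Tv=\Pi(z^{-N}Hv)$ and $\|\mathcal T\|\le1$. By (5), the objective equals
$$\|x\|_P^2+\langle v,v\rangle-\langle y,Dy\rangle .$$
The choice $v=0$ gives $P_N\preceq P+W$.

The objective is strongly convex in $v$, and its minimizer satisfies $v=\mathcal T^*Dy$. With $S=\mathcal T\mathcal T^*$ we obtain $y=a+SDy$, that is, $Dy=M(S)a$. The zeroth coefficient of $\mathcal T^*Dy$ is (7).

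Finally, $S=T_{HH^*}-\Pi z^{-N}H(I-\Pi)z^NH^*$. The negative powers in $z^{-N}H$ do not contribute to the last term, so $z^{-N}H$ can be replaced there by $\Theta$. This gives (8). ∎

Formula (7) is linear in $x$ and extends to complex $x$.

## 3. MAIN RESULTS

The results are stated in terms of
$$\kappa:=\frac1\pi\arcsin\frac{\sqrt{c_+c_-}}{\sqrt{1-c_+}+\sqrt{1+c_-}}.\tag{9}$$
Since $\sin^2\pi\kappa\le c_-/(1+c_-)<1/2$, we have $0\le\kappa<1/4$. For $c_+=c_-=c$, formula (9) gives $\cos2\pi\kappa=\sqrt{1-c^2}$, and thus $\kappa=\arcsin(c)/(2\pi)$.

If $c_+c_->0$, then
$$\tan^2\pi\kappa=\max_{0<p<1}\ \frac{p(1-p)}{(1/c_+-p)(1/c_-+1-p)}.\tag{10}$$
Indeed, one plus the reciprocal of this quotient equals
$$\frac1{c_+c_-}\Big(\frac{1+c_-}{p}+\frac{1-c_+}{1-p}\Big),$$
whose minimum is $(\sqrt{1+c_-}+\sqrt{1-c_+})^2/(c_+c_-)$.

From now on, $\epsilon:=1/\ln\gamma$. We use $\gamma^\epsilon=e$ and the elementary bound
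$$\int|1-wz|^{-1}\lesssim\epsilon^{-1}\qquad\text{for }|w|\le1-\tfrac1{4\gamma}.\tag{11}$$

### 3.1 A Weighted Estimate

The angle $\pi\kappa$ enters through a matrix inequality. Write $D=D_+-D_-$ for the decomposition into positive and negative parts, and let $|D|=D_++D_-$.

*Lemma 2.* Let $0\preceq\Sigma\preceq I$ be a Hermitian matrix, let $y$ be a complex vector, and put $q=y^*|D|(I-\Sigma D)y$. Then
$$\operatorname{Re}q\ge(1-c_+)\|Dy\|^2,\qquad|\operatorname{Im}q|\le\tan(\pi\kappa)\operatorname{Re}q .$$

**Proof.** The vectors $y_\pm=D_\pm y$ are orthogonal and satisfy $\|y_\pm\|^2\le c_\pm\,y^*D_\pm y$. We have
$$\operatorname{Re}q=y^*|D|y-y_+^*\Sigma y_++y_-^*\Sigma y_-,\qquad|\operatorname{Im}q|\le2|y_+^*\Sigma y_-|.$$
Hence $\operatorname{Re}q\ge(1-c_+)y^*|D|y\ge(1-c_+)\|Dy\|^2$.

If $y_+=0$ or $y_-=0$, then $q$ is real. Otherwise, $c_\pm>0$. Compress $\Sigma$ to the orthonormal pair $y_\pm/\|y_\pm\|$, and denote the diagonal entries by $p,p'$ and the off-diagonal entry by $r$. From $0\preceq\Sigma\preceq I$ we obtain $|r|^2\le\min\{pp',(1-p)(1-p')\}$. Furthermore,
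$$\operatorname{Re}q\ge(1/c_+-p)\|y_+\|^2+(1/c_-+p')\|y_-\|^2 .$$
The inequality of arithmetic and geometric means now gives
$$\Big(\frac{\operatorname{Im}q}{\operatorname{Re}q}\Big)^2\le\frac{\min\{pp',(1-p)(1-p')\}}{(1/c_+-p)(1/c_-+p')}.$$
The right side is nondecreasing in $p'$ up to $p'=1-p$ and nonincreasing afterwards. The claim follows from (10). ∎

The next lemma is used for both the upper and the lower bound.

*Lemma 3.* Let $\gamma$ be large, $|w|\le1-1/(4\gamma)$ and $\eta^2\le\epsilon^{7/2}$. Let $\Sigma,\Theta$ be continuous matrix functions and let $\theta,a\in\mathcal H^2$. Suppose that, on the unit circle,
$$0\preceq\Sigma\preceq I,\qquad\|\Theta(z)\|\le\eta,\qquad\|\theta(z)\|\le\eta,\qquad\|a(z)\|\le\frac{\eta}{|1-wz|}.$$
Let $S=T_\Sigma+S'$ satisfy $\|S\|\le1$, where $S'$ is either $\Pi\Theta\Pi\Theta^*$ or $-\Pi\Theta(I-\Pi)\Theta^*$. Then
$$|\langle\theta,M(S)a\rangle|\lesssim\eta^2\epsilon^{-2}\gamma^\kappa,\tag{12}$$
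$$|\langle\theta,(M(S)-M(T_\Sigma))a\rangle|\lesssim\eta^4\epsilon^{-5}\gamma^\kappa.\tag{13}$$

**Proof.** Define
$$s=\tfrac12-\kappa-\epsilon\in(0,\tfrac12),\qquad b(z)=(1-wz)^{2s},\qquad\|y\|_w^2=\int|b|\,\|y\|^2 .$$
Multiplication by $b$ preserves $\mathcal H^2$, and $|\arg b|\le\pi s$. The norm $\|\cdot\|_w$ is equivalent to the unweighted one, so all induced norms below are finite.

First, let $y=\Pi g$ for a square-integrable $g$. Then
$$\cos(\pi s)\|y\|_w^2\le\operatorname{Re}\langle by,y\rangle=\operatorname{Re}\langle by,g\rangle\le\|y\|_w\|g\|_w .$$
Since $\cos\pi s\ge\sin\pi\epsilon\ge2\epsilon$, both $\|\Pi\|_w$ and $\|I-\Pi\|_w$ are at most $1/\epsilon$. Therefore $\|S'\|_w\le\eta^2\epsilon^{-2}$.

Second, let $y-T_\Sigma Dy=g$ with $y,g\in\mathcal H^2$. Pairing with $b|D|y\in\mathcal H^2$ gives
$$\langle b|D|y,g\rangle=\int\bar b\;y^*|D|(I-\Sigma D)y .$$
By Lemma 2, the integrand lies in the sector of half-angle $\pi s+\pi\kappa=\pi/2-\pi\epsilon$. Its modulus is at least $(1-c_+)|b|\,\|Dy\|^2$. Thus
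$$(1-c_+)\sin(\pi\epsilon)\|Dy\|_w^2\le\|Dy\|_w\|g\|_w,$$
which shows $\|M(T_\Sigma)\|_w\lesssim\epsilon^{-1}$.

It follows that $\|M(T_\Sigma)S'\|_w\lesssim\epsilon^{1/2}$. For large $\gamma$, the identity $M(S)=M(T_\Sigma)+M(T_\Sigma)S'M(S)$ therefore yields
$$\|M(S)\|_w\lesssim\epsilon^{-1},\qquad\|M(S)-M(T_\Sigma)\|_w\lesssim\eta^2\epsilon^{-4}.$$

Finally, (11) gives
$$\int|b|^{-1}\|\theta\|^2\lesssim\eta^2\epsilon^{-1},\qquad\|a\|_w^2\le\eta^2(4\gamma)^{1-2s}\int|1-wz|^{-1}\lesssim\eta^2\gamma^{2\kappa}\epsilon^{-1}.$$
Both claims follow from the Cauchy–Schwarz inequality. ∎

### 3.2 A Sufficient Horizon

*Theorem 4.* Fix $c_+,c_-\in[0,1)$. Let Assumptions 1 and 2 hold with $\gamma$ sufficiently large. Then every horizon
$$N\ge\gamma\,(\kappa\ln\gamma+7\ln\ln\gamma)$$
is stabilizing.

**Proof.** Put $\sigma^2=1-(1-\epsilon)/\gamma$. Then $1-\sigma\ge1/(4\gamma)$ and
$$\sigma^{2N}\le(\gamma^{-\kappa}\epsilon^7)^{1-\epsilon}\lesssim\gamma^{-\kappa}\epsilon^7.\tag{14}$$
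By (6) with $v=0$ and $P\preceq\gamma Q$, the spectral radius of $F$ is at most $\sqrt{1-1/\gamma}<\sigma$. For $|\zeta|=\sigma$, (6) gives $\epsilon\|x\|_Q^2\le\|v\|^2$. Hence $\|C(\zeta I-F)^{-1}G\|\le\epsilon^{-1/2}$. By Cauchy's formula, every rational function $r$ without poles in $|\zeta|\le\sigma$ satisfies
$$\|C\,r(F)\,G\|\le\frac{\epsilon^{-1/2}}{2\pi}\oint_{|\zeta|=\sigma}|r(\zeta)|\,|d\zeta|.\tag{15}$$
For $|z|=1$, take $r(\zeta)=\zeta^{N-1}/(1-z\zeta)$. Together with (11), this gives
$$\|\Theta(z)\|\lesssim\sigma^N\epsilon^{-3/2}.$$

Suppose that $(A+BK_N)x=\lambda x$ with $x\ne0$ and $|\lambda|\ge1$. Let $v_0$ be given by (7). Then $x=(\lambda I-F)^{-1}Gv_0$, so $v_0\ne0$, and we normalize $\|v_0\|=1$. The function $a$ in (7) is
$$a(z)=C\,r(F)\,Gv_0,\qquad r(\zeta)=\frac{\zeta^N}{(1-z\zeta)(\lambda-\zeta)}.$$

Let $\lambda_0=\lambda/|\lambda|$ and $w=\sigma\lambda_0$. For $|z|=1$ and $|\zeta|=\sigma$, we have $|\lambda-\zeta|\ge|\lambda_0-\zeta|$ and
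$$|1-wz|\le|1-z\zeta|+|\lambda_0-\zeta|+(1-\sigma)\le2\big(|1-z\zeta|+|\lambda_0-\zeta|\big).$$
Consequently,
$$|r(\zeta)|\le\frac{2\sigma^N}{|1-wz|}\Big(\frac1{|1-z\zeta|}+\frac1{|\lambda_0-\zeta|}\Big).$$
By (15) and (11), $\|a(z)\|\lesssim\sigma^N\epsilon^{-3/2}/|1-wz|$.

In view of (8) and (14), Lemma 3 applies with $\Sigma=HH^*$, $\theta=\Theta v_0$ and $\eta^2\lesssim\gamma^{-\kappa}\epsilon^4$. Multiplying (7) by $v_0^*$ and using (12), we obtain
$$1=\langle\Theta v_0,M(S)a\rangle\lesssim\epsilon^2 .$$
This is a contradiction for large $\gamma$. ∎

### 3.3 A Matching Lower Bound

We first show that it is enough to construct the transfer function $H$.

*Lemma 5.* Let $\sigma^2=1-1/\gamma$ and $-c_-I\preceq D\preceq c_+I$. Let $F,G,C$ be real matrices, where $F$ has spectral radius less than $\sigma$, and define $W$ as in Lemma 1. Suppose that
$$\|Cx\|^2+\gamma^{-1}\|x\|_W^2<1\quad\text{whenever }x=(\zeta I-F)^{-1}Gv,\ |\zeta|=\sigma,\ \|v\|=1.\tag{16}$$
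Then there are $(A,B,Q,R,P_0)$ that satisfy Assumptions 1 and 2 and for which $F,G,C,D$ are the matrices of Section 2.3.

**Proof.** We use the strict bounded real lemma (see, e.g., Gahinet and Apkarian, 1994). It states that if $\tilde F$ is Schur and $\|\tilde C(\zeta I-\tilde F)^{-1}\tilde G\|<1$ for $|\zeta|=1$, then some $X\succ0$ satisfies
$$\|\tilde Fx+\tilde Gv\|_X^2+\|\tilde Cx\|^2<\|x\|_X^2+\|v\|^2\qquad\text{for all }(x,v)\ne0.$$
Apply it with $\tilde F=F/\sigma$, $\tilde G=G/\sigma$ and $\tilde C^\top\tilde C=C^\top C+W/\gamma$. With $P=X/\sigma^2$, we obtain
$$\|x\|_P^2+\|v\|^2-\|Fx+Gv\|_P^2>\|Cx\|^2+\gamma^{-1}\|x\|^2_{P+W}.$$
Complete the square in $v$ to write the left side as $\|x\|_Q^2+\|v+Kx\|_R^2$. Then
$$R=I-G^\top PG\succ0,\qquad Q\succeq C^\top C+(P+W)/\gamma\succ0 .$$
Set $A=F-GK$, $B=G$ and $u=v+Kx$. Identity (5) holds with $\bar R=I$, so $P$ and $K$ are the stabilizing Riccati solution and its gain.

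Let $P_0$ be the stabilizing Riccati solution for the state weight $Q-C^\top DC\succ0$. Then $E=C^\top DC$, and Assumption 1 holds. Lemma 1 gives $P_N\preceq P+W\preceq\gamma Q$ for all $N\ge0$. ∎

*Theorem 6.* Fix $c_+,c_-\in(0,1)$ and let $\gamma$ be sufficiently large. For every integer $N$ with
$$\gamma\le N\le\gamma\,(\kappa\ln\gamma-3\ln\ln\gamma),$$
there are $(A,B,Q,R,P_0)$ with three inputs and at most $3N+1$ states such that Assumptions 1 and 2 hold and $A+BK_N$ has a real eigenvalue greater than one.

**Proof.** Two inputs will realize the extremal case of Lemma 2 at most frequencies. The third acts with delay $N$ and closes the unstable loop.

*Step 1: Construction.* Let $p$ be the maximizer in (10), and set
$$D=\operatorname{diag}(c_+,-c_-),\quad\sigma^2=1-\tfrac1\gamma,\quad L=\lceil\epsilon^2\gamma\rceil,\quad\mu=1-\tfrac1L,\quad\nu^2=\gamma^{-\kappa}\epsilon^{-1}.$$
For large $\gamma$, we have $2L\le\gamma\le N$ and $\sigma-\mu\ge1/(2L)$. Let
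$$\phi(\omega)=\frac4\pi\sum_{0<j<L,\ j\text{ odd}}\Big(1-\frac jL\Big)\frac{\sin j\omega}{j}.$$
This is a Fejér mean of $\operatorname{sgn}\sin\omega$, so $|\phi|\le1$. The function $\psi(e^{\mathrm i\omega})=\mathrm i\phi(\omega)$ is a Laurent polynomial with real coefficients, and $\bar\psi=-\psi$ on the circle. By the Fejér–Riesz theorem, there is a real polynomial $\tilde\psi$ of degree at most $2L-2$ with $|\psi|^2+|\tilde\psi|^2=1$ on the circle.

Define
$$H_1(z)=\sqrt{1-\epsilon}\begin{bmatrix}\sqrt p\,z^L&0\\-\sqrt{1-p}\,z^L\psi(z)&\sqrt{1-p}\,z\tilde\psi(z)\end{bmatrix}.$$
This is a real polynomial of degree less than $2L$ with $H_1(0)=0$. On the circle,
$$\Sigma:=H_1H_1^*=(1-\epsilon)\begin{bmatrix}p&\sqrt{p(1-p)}\,\psi\\-\sqrt{p(1-p)}\,\psi&1-p\end{bmatrix}.$$
Its trace is $1-\epsilon$, so $0\preceq\Sigma\preceq(1-\epsilon)I$. We can write
$$D^{-1}-\Sigma=\Lambda\begin{bmatrix}1&-\tau\psi\\\tau\psi&-1\end{bmatrix}\Lambda,\tag{17}$$
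where
$$\Lambda=\operatorname{diag}\Big(\tfrac1{c_+}-(1-\epsilon)p,\ \tfrac1{c_-}+(1-\epsilon)(1-p)\Big)^{1/2},\qquad\tau=\frac{(1-\epsilon)\sqrt{p(1-p)}}{\det\Lambda}.$$
By (10), $\tau=\tan\pi\kappa+O(\epsilon)$. In particular, $0<\tau<1$ for large $\gamma$.

With $k(z)=1/(1-\mu z)$, put
$$\theta(z)=\nu\Lambda\left(\begin{bmatrix}1\\0\end{bmatrix}+(1-\mu)z\,k(z)\begin{bmatrix}1\\1\end{bmatrix}\right),\qquad H(z)=\big[\,H_1(z)\ \ \ z^N\theta(z)\,\big].$$
Let $(F,G,C)$ be a minimal real realization of the coefficients $h_j$ of $H$. Realizing the columns separately shows that its order is at most $4L+N+1\le3N+1$. The eigenvalues of $F$ belong to $\{0,\mu\}$, and $\mu<\sigma$.

*Step 2: Verification of (16).* The upper bound on $N$ gives $\sigma^{-2N}\le e^{N/(\gamma-1)}\lesssim\gamma^\kappa\epsilon^3$. Hence the third columns $h_j^{(3)}$ satisfy
$$\sum_j\|h_j^{(3)}\|\sigma^{-j}\lesssim\nu\sigma^{-N}\Big(1+\frac{1-\mu}{\sigma-\mu}\Big)\lesssim\epsilon.\tag{18}$$
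Let $x,v,\zeta$ be as in (16). The maximum principle for $\zeta^{2L}H_1(1/\zeta)$ and (18) give
$$\|Cx\|^2\le\|H(1/\zeta)\|^2\le(1-\epsilon)\sigma^{-4L}+O(\epsilon^2)=1-\epsilon+O(\epsilon^2).$$

Next, $\|x\|_W$ is the $\ell^2$ norm of the sequence
$$CF^jx=\sum_{t\ge1}h_{j+t}\zeta^{-t}v,\qquad j\ge0.$$
The contribution of the first two columns is part of the response of $H_1$ to an input of length $2L$ with entries of norm at most $\sigma^{-2L}$. Its squared norm is at most $2L\sigma^{-4L}\lesssim\epsilon^2\gamma$. By (18), the third column contributes $O(\epsilon\sigma^j)$ at index $j$, and so also has squared norm $O(\epsilon^2\gamma)$.

The left side of (16) is therefore at most $1-\epsilon+O(\epsilon^2)<1$. Lemma 5 provides $(A,B,Q,R,P_0)$.

*Step 3: Reduction to a scalar.* Let $K'$ be the matrix of the map $x\mapsto v_0$ in (7). Then $A+BK_N=F+GK'$, and
$$\det(I-A-BK_N)=\det(I-F)\,\det\big(I-K'(I-F)^{-1}G\big).$$
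For $x=(I-F)^{-1}Gv$, the sequence in (7) is $a_j=\sum_{t\ge1}h_{N+j+t}v$. It vanishes if $v$ is the first or second unit vector, since $N\ge2L$. For the third unit vector, it is
$$a(z)=\nu\,k(z)\,\Lambda\begin{bmatrix}1\\1\end{bmatrix}.$$
Since $\Theta=[\,0\ \ 0\ \ \theta\,]$, we conclude that
$$\det(I-A-BK_N)=(1-g)\det(I-F),\qquad g:=\langle\theta,M(S)a\rangle .$$
Here $\det(I-F)>0$. If $g>1$, the characteristic polynomial of $A+BK_N$ is negative at one and thus has a real root greater than one. It remains to prove $g>1$.

By (8), $S=T_\Sigma+\Pi\Theta\Pi\Theta^*$. Since $\kappa>0$, Lemma 3 applies for large $\gamma$ with $w=\mu$ and $\eta\lesssim\nu$. From (13),
$$g=\langle\theta,M(T_\Sigma)a\rangle+O(\gamma^{-\kappa}\epsilon^{-7}).\tag{19}$$
Note that $M(T_\Sigma)=(D^{-1}-T_\Sigma)^{-1}$. Suppose that $\xi\in\mathcal H^2$ solves
$$\Pi\big((1+\tau\psi)\xi\big)=k.\tag{20}$$
Then (17) gives $M(T_\Sigma)a=\nu\,\xi\,\Lambda^{-1}[1\ \ {-1}]^\top$. The second term of $\theta$ is orthogonal to this vector, and hence
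$$\langle\theta,M(T_\Sigma)a\rangle=\nu^2\xi(0).\tag{21}$$

*Step 4: Solution of (20).* The function $1+\tau\psi$ has real part one on the circle. Its principal logarithm $\chi=\sum_{j\in\mathbb Z}\chi_jz^j$ is analytic near the circle and has real coefficients. Since $\Pi(z^{-j}k)=\mu^jk$ for $j\ge0$, equation (20) is solved by
$$\xi=k\,\exp\Big(-\Pi\chi-\sum_{j\ge1}\chi_{-j}\mu^j\Big).$$
Thus $\xi(0)>0$ and
$$\ln\xi(0)=-\int\chi k=\int\arctan(\tau\phi)\operatorname{Im}k-\int\ln|1+\tau\psi|\operatorname{Re}k .$$
The last integral is at most $\ln\sqrt2$, because $\operatorname{Re}k$ is positive with mean one.

The function $\operatorname{Im}k=\sum_{j\ge1}\mu^j\sin j\omega$ has the sign of $\sin\omega$. Parseval's identity gives
$$\int|\operatorname{Im}k|=\frac2\pi\sum_{j\text{ odd}}\frac{\mu^j}{j}=\frac1\pi\ln\frac{1+\mu}{1-\mu}\ge\frac{\ln L}{\pi},$$
$$\int|\operatorname{sgn}\sin\omega-\phi|\,|\operatorname{Im}k|=\frac2\pi\sum_{j\text{ odd}}\min\Big\{1,\frac jL\Big\}\frac{\mu^j}{j}\le\frac2\pi .$$
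As $\arctan$ is 1-Lipschitz and $\tau<1$, it follows that
$$\ln\xi(0)\ge\frac{\arctan\tau}{\pi}\ln L-\frac2\pi-\ln\sqrt2\ge\kappa\ln L-O(1).$$
The last step uses $\epsilon\ln L\le1$. Therefore
$$\nu^2\xi(0)\gtrsim\nu^2L^\kappa\ge\epsilon^{2\kappa-1}\ge\epsilon^{-1/2}.$$
This tends to infinity with $\gamma$, while the error in (19) tends to zero. By (21), $g>1$ for large $\gamma$. ∎

Theorems 4 and 6 together determine the leading term.

*Corollary 7.* For fixed $c_+,c_-\in[0,1)$ and $\gamma\to\infty$,
$$N^\star(\gamma,c_+,c_-)=\kappa\,\gamma\ln\gamma+O(\gamma\ln\ln\gamma).$$
For $c_+=c_-=c$, the leading coefficient is $\arcsin(c)/(2\pi)$.

The horizon of Moreno-Mora et al. (2022) involves $c_e$ and $c_\delta$ only through their sum. The next result separates their effects. It also shows that the lower bound is attained by actual runs of (2).

*Corollary 8.* Let $\hat V^0=0$.

(a) Fix $c_e\in(0,1)$, and take $\gamma$, $N$ and the system from Theorem 6 with $c_\pm=c_e$. There is a run of (2) with the following property. For every $c_\delta>0$, all sufficiently late iterates pass (3), satisfy Assumption 2, and give an unstable closed loop at horizon $N$.

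(b) Fix $c_\delta<1$ and let $c_e=0$. If an iterate passes (3) and satisfies Assumption 2 with $\gamma$ sufficiently large, then every $N\ge7\gamma\ln\ln\gamma$ is stabilizing.

**Proof.** (a) Choose $e^j(x)=-x^\top Ex$ for all $j$. Then (2) is exact value iteration for the weight $Q-E\succ0$, so the iterates increase to $\|x\|^2_{P_0}$. Hence (3) eventually holds. Assumption 2 follows from the monotonicity of $\mathcal R$. The gain $K_N$ depends continuously on the terminal matrix, so the spectral radius of the closed loop eventually exceeds one.

(b) The iterates are nondecreasing. Thus Assumption 1 holds with $c_+=c_\delta$ and $c_-=0$, and Theorem 4 applies with $\kappa=0$. ∎

## 4. COMPARISON WITH THE NONLINEAR CASE

Moreno-Mora et al. (2022) allow continuous dynamics $f$, non-quadratic state costs, and compact constraints with the origin in their interior. For our linear examples, such constraints are inactive near the origin. The instability in Theorem 6 and Corollary 8(a) therefore also occurs in their setting. The upper bound carries over locally if the data are smooth at the origin.

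*Corollary 9.* Consider (4) with such constraints, continuous dynamics $f$, a continuous stage cost $l(x,u)=l(x,0)+\|u\|_R^2\ge0$, and a continuous terminal cost $\hat V^i\ge0$. Suppose that, at the origin,
$$f(x,u)=Ax+Bu+o(\|x\|+\|u\|),$$
$$l(x,0)=\|x\|_Q^2+o(\|x\|^2),\qquad\hat V^i(x)=\|x\|^2_{P_0}+o(\|x\|^2),$$
with $Q\succ0$. Suppose further that $-c_-l(x,0)\le V_1(x)-\hat V^i(x)\le c_+l(x,0)$ near the origin, and that for each $j\ge0$, $V_j(x)\le\gamma\,l(x,0)$ near the origin. Then, for $c_\pm$, $\gamma$ and $N$ as in Theorem 4, the origin is locally exponentially stable.

**Proof.** Fix any horizon $j\ge1$ and let $x\to0$. Comparison with the zero input shows that the optimal inputs are bounded by a multiple of $\|x\|$. For such inputs, the constraints are inactive and the objective differs from the linear quadratic one by $o(\|x\|^2)$. Strong convexity of the latter gives
$$V_j(x)=\|x\|^2_{P_j}+o(\|x\|^2),\qquad u_0=K_jx+o(\|x\|).$$
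Thus $(A,B,Q,R,P_0)$ satisfies Assumptions 1 and 2. The closed-loop map is $(A+BK_N)x+o(\|x\|)$, and its linear part is Schur by Theorem 4. ∎

Differentiability of $f$ cannot be dropped. The following example adapts the worst-case cost profiles of the linear programming analysis (Grüne, 2009; Köhler et al., 2023).

*Example 10.* Let $c\in(0,1)$, $N\ge2$ and $w_j=\gamma(1-1/\gamma)^j$. In this example, $x_1,\dots,x_N$ are the coordinates of $x\in\mathbb R^N$. Define
$$f(x,u)=\Big(\sqrt{\max\{x_1^2-u^2,0\}},\ u,\ x_2,\dots,x_{N-1}\Big),$$
$$l(x,u)=x_1^2+\frac{w_1}{\gamma}u^2+\sum_{j=2}^{N-1}\frac{w_j}{\gamma}x_j^2+w_Nx_N^2,\qquad V(x)=\gamma x_1^2+\sum_{j=2}^Nw_jx_j^2 .$$
The expression $l+V\circ f-V$ equals $x_1^2-u^2$ for $|u|\le|x_1|$, and $(\gamma-1)(u^2-x_1^2)$ otherwise. Hence $V$ solves the Bellman equation.

Take the terminal cost $V(x)-d\|x\|^2\ge0$ with $d=cw_N$. By monotonicity, $V_t\le V\le\gamma\,l(\cdot,0)$ for all $t$. Induction gives
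$$V_t(x)=V(x)-d\sum_{j=1}^{N-t}x_j^2,\qquad0\le t\le N-1 .$$
In particular, the residual is $dx_N^2\in[0,c\,l(x,0)]$.

If $d>1$, the unique minimizer of $l+V_{N-1}\circ f$ is $u=0$. Every state $(x_1,0,\dots,0)$ is then a closed-loop equilibrium, so the origin is not asymptotically stable. The condition $d>1$ reads
$$N<\frac{\ln(c\gamma)}{\ln\gamma-\ln(\gamma-1)},$$
and this threshold differs from (1) by one.

For merely continuous dynamics, the leading coefficient one is therefore exact. For linear systems it drops to $\kappa$. The table lists $\kappa$ for one small residual and for the three values of $c_e+c_\delta$ discussed in the numerical study of Moreno-Mora et al. (2022).

| $c$ | 0.10 | 0.36 | 0.64 | 0.97 |
|---|---|---|---|---|
| $\kappa=\arcsin(c)/(2\pi)$ | 0.016 | 0.059 | 0.111 | 0.211 |
| Asymptotic reduction factor $1/\kappa$ | 62.7 | 17.1 | 9.0 | 4.7 |

These factors are limits as $\gamma\to\infty$. The lower-order term in Theorem 4 has not been optimized, and (1) remains the better bound for moderate $\gamma$.

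## 5. CONCLUSION

For linear quadratic problems of arbitrary dimension and fixed residual bounds, the worst-case stabilizing horizon is $\kappa\gamma\ln\gamma+O(\gamma\ln\ln\gamma)$, with $\kappa$ given by (9). Approximation errors of both signs force the order $\gamma\ln\gamma$, however small their fixed relative size and however tight the stopping tolerance. A residual of one sign does not.

The upper bound extends to local stability of nonlinear systems that are smooth at the origin, but it gives no estimate of the region of attraction. The exact second-order term and the worst case in a fixed state dimension are not determined here.
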